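# How Far Can Momentum Improve Bilinear Game Dynamics?

Claude

*Autonomous unpublished manuscript*

## Abstract

On bilinear games, gradient steps with negative momentum converge when the players alternate and fail when they move together. In this paper, we determine what momentum can achieve on these games when it may combine any number of past iterates. Let the two players hold $m$ constant momentum coefficients between them, and let their gradients have total lag $\tau$, so that $\tau=0$ for alternating and $\tau=1$ for simultaneous updates. We prove that convergence is possible exactly when $m>2\tau$. The best rate on games with condition number $\kappa\to\infty$ is then

$$1-(1+o(1))\,\frac{m-2\tau}{4(\tau+1)^2\kappa^2}.$$

Both the lower bound and the explicit method that matches it are non-asymptotic. They show that momentum alone needs $\Theta(\kappa)$ past iterates to accelerate alternating updates, whereas one past iterate and one past gradient per player suffice.

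## 1 INTRODUCTION

Momentum is the standard way to speed up gradient descent. On a convex quadratic, a single past iterate already gives the optimal rate, and further iterates add nothing (Polyak, 1964; Ugrinovskii et al., 2023).

Games behave differently. Gidel et al. (2019) showed that alternating steps with *negative* momentum converge on the game $\min_\theta\max_\varphi\theta^\top A\varphi$. Their bound is about $32\kappa^2$ iterations for each reduction of the distance by a factor $e$, where $\kappa$ is the condition number of $A$. Zhang and Yu (2020) lowered this to $\frac92\kappa^2$ by tuning the step-size. They also proved that simultaneous steps fail for every choice of the two momentum values. Other first-order methods need only $O(\kappa)$ iterations (Azizian et al., 2020).

Gidel et al. distinguish momentum, which reuses past *iterates*, from optimism, which reuses past *gradients*. We ask how far the first mechanism can go on its own. General lower bounds for first-order methods do not answer this, because they see neither that distinction nor the number of iterates used. Our contributions are the following:

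- We show in §3 that the eigenvalues of every momentum method obey a conservation law. It rules out convergence with $m\le2\tau$ momentum terms and lag $\tau$.
- We prove in §4 a lower bound for all $m>2\tau$ and construct a method that matches it. The match is within a universal factor for all parameters. It includes the leading constant when $\kappa\to\infty$ and $m-2\tau=o((\tau+1)\kappa)$.
- We find in §5 the best constant for the original method of Gidel et al., and in §6 we separate momentum from methods that also reuse gradients.

| Updates | Momentum | Iterations per factor $e$, as $\kappa\to\infty$ | Reference |
|---|---|---|---|
| Alternating | $\beta_1=-\frac12,\ \beta_2=0$ | at most $32\kappa^2$ | Gidel et al. (2019) |
| Alternating | same, best step-size | $\frac92\kappa^2$ | Zhang and Yu (2020) |
| Alternating | best single term per player | $\frac{27}8\kappa^2$ | Thm. 4 |
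| Alternating | best $m\ge1$ terms | $4\kappa^2/m$ | Cor. 1 |
| Simultaneous | best $m\ge3$ terms | $16\kappa^2/(m-2)$ | Cor. 1 |
| Lag $\tau$ | best $m>2\tau$ terms | $4(\tau+1)^2\kappa^2/(m-2\tau)$ | Cor. 1 |
| Lag $\tau$ | any $m\le2\tau$ terms | no convergence | Thm. 1 |

**Outline.** §2 defines the methods and their rates. §3 and §4 state the main results, and §5 specializes them to simultaneous and alternating updates. §6 discusses their scope and §7 reviews earlier work. All proofs are in §A and §B.

## 2 BACKGROUND

**Bilinear games.** We consider

$$\min_{\theta\in\mathbb R^d}\ \max_{\varphi\in\mathbb R^d}\ \theta^\top A\varphi$$

with $A$ invertible. The equilibrium is the origin, and we write $\Delta_t=\|\theta_t\|^2+\|\varphi_t\|^2$. Rescaling $A$ only rescales the step-sizes, so we assume that the singular values of $A$ lie in $[1,\kappa]$. Throughout, $\kappa\ge2$.

**Momentum methods.** Fix integers $m_1,m_2,\tau_1,\tau_2\ge0$ and real constants $\eta_i,\beta_{i,j}$ of any sign, with $\eta_1\eta_2\ne0$. A *momentum method* is the iteration

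$$
\begin{aligned}
\theta_{t+1}&=\theta_t-\eta_1A\varphi_{t-\tau_1}+\sum_{j=1}^{m_1}\beta_{1,j}(\theta_{t+1-j}-\theta_{t-j}),\\
\varphi_{t+1}&=\varphi_t+\eta_2A^\top\theta_{t+1-\tau_2}+\sum_{j=1}^{m_2}\beta_{2,j}(\varphi_{t+1-j}-\varphi_{t-j}).
\end{aligned}\tag{1}
$$

It starts at rest: $(\theta_t,\varphi_t)=(\theta_0,\varphi_0)$ for $t\le0$. It has $m=m_1+m_2$ *terms* and *lag* $\tau=\tau_1+\tau_2$. Alternating updates have $(\tau_1,\tau_2)=(0,0)$ and simultaneous updates have $(0,1)$. Larger lags model stale gradients. Gidel et al. (2019) study $m_1=m_2=1$ with $\tau\le1$.

Since coefficients may be zero, we may assume $m\ge2\tau$. We write

$$n:=\tau+1,\qquad k:=m-2\tau,\qquad N:=m+2=2n+k .$$

**Rates.** The *rate* $\rho$ of a method on $A$ is the supremum of $\limsup_t\Delta_t^{1/(2t)}$ over all starting points. Its *time constant* is

$$T:=\frac{2\rho}{1-\rho^2}=\frac1{\sinh\log(1/\rho)},$$

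with $T=\infty$ if $\rho\ge1$. Since $T\le1/\log(1/\rho)\le T+1$, this is the number of iterations per factor $e$, up to one iteration. Our object of study is

$$T^*(m,\tau,\kappa):=\inf_{\text{methods (1)}}\ \sup_A\ T .$$

Let $B_i(x)=x^{m_i}-\sum_j\beta_{i,j}x^{m_i-j}$ and $B=B_1B_2$. The next statement extends Prop. 1 and 2 of Gidel et al. (2019).

**Proposition 1.** *The rate of (1) on $A$ is the largest modulus of a root of the polynomials*

$$p_\alpha(x)=(x-1)^2B(x)+\alpha x^{n+k},\qquad\alpha=\eta_1\eta_2\sigma^2,\tag{2}$$

*where $\sigma$ ranges over the singular values of $A$.*

Every real monic $B$ of degree $m$ arises from a method, for instance by giving all terms to one player. Factoring $B$ over the reals realizes it with any split $(m_1,m_2)$ in which the two numbers are not both odd.

## 3 A CONSERVATION LAW FOR THE EIGENVALUES

Give each point $x\ne1$ of the complex plane the weight

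$$P(x):=\frac{1-|x|^2}{|1-x|^2}.$$

This weight is positive exactly on the open unit disk.

**Theorem 1.** *For all momentum coefficients and all $\alpha\ne0$, the roots $x_1,\dots,x_N$ of $p_\alpha$ satisfy*

$$\sum_{j=1}^NP(x_j)=m-2\tau .\tag{3}$$

*Consequently, a method with at most $2\tau$ terms fails to converge to the equilibrium on every game, for some starting point.*

Tuning can move the eigenvalues, but it cannot change their total weight. Each momentum term adds one unit, and each step of lag removes two. Gidel et al. observed that alternation changes only one exponent in (2). By (3), that change is worth exactly two momentum terms. With one term per player, the total weight is $2$ for alternating updates and $0$ for simultaneous updates.

## 4 TUNING THE MOMENTUM

### 4.1 Lower bound

**Theorem 2.** *If $k=m-2\tau\ge1$, then*

$$T^*(m,\tau,\kappa)\ \ge\ \max\left\{\frac{4n^2(\kappa^2-1)}{k},\ \ n\sqrt{\kappa^2-1}\right\}.$$

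The first term is the main one, and the intuition for it comes from (3). An eigenvalue of modulus $\rho$ at distance $d$ from $1$ has weight $(1-\rho^2)/d^2$. Stability at the largest singular value limits the step-size, so one expects the smallest singular value to leave eigenvalues at distance $d\approx1/(n\kappa)$. A total weight of $k$ would then force $1-\rho\lesssim k/(n\kappa)^2$. The proof obtains the sharp constant by applying the conservation law to an auxiliary polynomial, deformed until its second largest root reaches the circle $|x|=\rho$.

In the definition of $T^*$, the game is chosen after the method. This order does not matter.

**Proposition 2.** *Let $k\ge1$ and $0<T_0<T^*(m,\tau,\kappa)$. There is a single finite diagonal matrix $A$ with condition number $\kappa$ on which every method with $m$ terms and lag $\tau$ has $T>T_0$.*

### 4.2 A matching method

Let $k\ge1$. Define $r>0$ and $\rho$ by

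$$\sinh r=\frac{k}{4n^2\kappa^2+k^2},\qquad\rho=e^{-r}.$$

Consider the Laurent polynomials

$$W(y)=\frac{y^n+y^{-n}-2+\frac n{2k}(y^n-y^{-n})(1-y^{-k})}{y+y^{-1}-2},\qquad G(x)=\Big(\frac x\rho+\frac\rho x-2+\nu\Big)W\Big(\frac x\rho\Big),$$

where $\nu$ solves the linear equation $G'(1)=0$. With $\ell=(1+\frac n{2k})\rho^{-n}$, set

$$B(x)=\frac{x^{n+k}\,(G(x)-G(1))}{\ell\,(x-1)^2},\qquad\eta_1\eta_2=\frac{G(1)}\ell .\tag{4}$$

**Theorem 3.** *Equation (4) defines a method with $m=k+2\tau$ terms and lag $\tau$. On every game with singular values in $[1,\kappa]$, it satisfies*

$$T\le\frac{4n^2\kappa^2}k+k .$$

When $k>2n\kappa$, we apply Thm. 3 with $\lceil2n\kappa\rceil$ in place of $k$ and set the other coefficients to zero. Together with Thm. 2, this gives our main result.

**Corollary 1.** *For all $m>2\tau$ and $\kappa\ge2$,*

$$1-\frac1{\kappa^2}\ \le\ \frac{T^*(m,\tau,\kappa)}{4n^2\kappa^2/k}\ \le\ 1+\frac{k^2}{4n^2\kappa^2},\qquad\quad\frac23\ \le\ \frac{T^*(m,\tau,\kappa)}{n^2\kappa^2/k+n\kappa}\ \le\ \frac92 .$$

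The speed-up is therefore linear in the number of spare terms $k$, until $k$ reaches the order of $n\kappa$. No fixed number of terms improves the exponent of $\kappa$. Lag has a quadratic cost when $k$ is bounded, and a linear cost when $k$ is proportional to $n$.

As $\kappa\to\infty$ with $m$ and $\tau$ fixed, the polynomial $B$ in (4) tends to $x^{n+k-1}W(x)/(1+\frac n{2k})$. All its coefficients are positive (§B.5). So when one player holds all the terms and $\kappa$ is large, *every momentum coefficient of this method is negative*.

## 5 SIMULTANEOUS AND ALTERNATING UPDATES

We display the limits of (4) as $\kappa\to\infty$ because they are easy to read. The guarantee of Thm. 3 applies to the coefficients at finite $\kappa$.

### 5.1 Simultaneous updates

For $\tau=1$, three terms are necessary and sufficient for convergence, and $T^*\sim16\kappa^2/(m-2)$. For $m=3$, the limit of $B$ is $(x+1)(x^2+\frac12x+\frac12)$. It corresponds to

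$$\theta_{t+1}=\theta_{t-1}-\eta_1A\varphi_t,\qquad\varphi_{t+1}=\tfrac12(\varphi_t+\varphi_{t-2})+\eta_2A^\top\theta_t .$$

Compared with alternation, simultaneous play loses two momentum terms and then a further factor of four.

### 5.2 Alternating updates

For $\tau=0$, we have $T^*\sim4\kappa^2/m$. In the limit, one player takes plain gradient steps. The other is pulled towards its position of about $m$ steps earlier:

$$\theta_{t+1}=\theta_t-\eta_1A\varphi_t-\frac2{2m+1}\Big(\theta_t-\frac{\theta_{t-m+1}+\theta_{t-m}}2\Big).$$

For $m=1$, this is ordinary momentum with value $-\frac13$.

For $m=2$, the limit $B=x^2+\frac25x+\frac15$ has no real root, so its terms cannot be shared between the players. The method of Gidel et al. does share them, and it has a different optimal constant.

**Theorem 4.** *Restrict the infimum defining $T^*$ to alternating methods with $m_1=m_2=1$. The result is $(\frac{27}8+o(1))\kappa^2$ as $\kappa\to\infty$. The constant is approached with both momentum values equal to $-\frac15$ and $\kappa\sqrt{\eta_1\eta_2}$ slightly below $\frac85$.*

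## 6 DISCUSSION

**Past iterates versus past gradients.** Consider alternating updates in which each player also reuses its previous gradient:

$$
\begin{aligned}
\theta_{t+1}&=\theta_t-\eta_1A(\varphi_t-\gamma_1\varphi_{t-1})+\beta(\theta_t-\theta_{t-1}),\\
\varphi_{t+1}&=\varphi_t+\eta_2A^\top(\theta_{t+1}-\gamma_2\theta_t)+\beta(\varphi_t-\varphi_{t-1}).
\end{aligned}\tag{5}
$$

**Proposition 3.** *Let $\beta=\frac{\kappa-1}{\kappa+1}$, $\gamma_1=\frac\kappa{\kappa+1}$, $\gamma_2=\frac{\kappa-1}\kappa$ and $\eta_1\eta_2=\frac4{\kappa(\kappa+1)}$. Then (5) has $T\le\sqrt{\kappa^2-1}$ on every game with singular values in $[1,\kappa]$.*

Azizian et al. (2020) obtained the same rate per gradient evaluation with another method. We state Prop. 3 because (5) differs from (1) only by the two past gradients. By Thm. 2, a momentum method needs $m\ge4\sqrt{\kappa^2-1}/C$ terms to come within a factor $C$ of this bound.

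**Scope.** Our lower bounds concern constant scalar coefficients, and $m$ measures how far back the momentum reaches. They do not cover time-varying schedules or recursive averages of infinitely many iterates. They apply to every class of games containing the bilinear ones. Our upper bounds are proved for bilinear games with exact gradients.

## 7 RELATED WORK

**Momentum in games.** The closest works are Gidel et al. (2019) and Zhang and Yu (2020). The latter give the exact convergence region for $m_1=m_2=1$ and $\tau\le1$, which contains that case of the non-convergence claim in Thm. 1. They also find the rate $1-2/(9\kappa^2)$ for the momentum values $(-\frac12,0)$.

On strongly monotone games, which have a different condition number, Zhang and Wang (2021) show that simultaneous one-step momentum is suboptimal. Shugart et al. (2026) show that alternating negative momentum has the optimal order on strongly-convex-strongly-concave problems. Thm. 2 shows that this optimality fails on bilinear games for every fixed number of terms. The complex momentum of Lorraine et al. (2022) converges with simultaneous updates, but in real variables it generally involves a past gradient.

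**Lower bounds and delays.** Bounding stationary methods through their characteristic polynomials follows Arjevani et al. (2016). Ibrahim et al. (2020) and Azizian et al. (2020) give lower bounds for games. In the bilinear case these are of order $\kappa$ and do not depend on $m$. In minimization, Mitliagkas et al. (2016) proposed negative momentum as a remedy for asynchrony, and Arjevani et al. (2020) proved lower bounds under delay. Fujimoto et al. (2026) use optimism on delayed bilinear games and obtain a dependence of order $\tau^2\log\tau$ on the delay. Thm. 3 gives a linear dependence with $3\tau+1$ momentum terms.

**Control and extremal polynomials.** Several of our tools are classical. Lemma 1 is the logarithmic-derivative identity behind the Gauss–Lucas theorem, and Lemma 2 is an instance of the reactance theorem of Foster (1924). The second term of Thm. 2 adapts the gain-margin argument of Tannenbaum (1980), which Ugrinovskii et al. (2023) and Wu et al. (2024) applied to minimization. That argument does not see the degree $m$. Dmitrishin et al. (2014) use Fejér kernels to solve a different degree-constrained problem, that of maximizing the stability range of delayed feedback. To our knowledge, the first term of Thm. 2 and the matching construction are new.

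## 8 CONCLUSION

On bilinear games, the power of momentum is governed by $m-2\tau$. Its sign decides whether convergence is possible, and its size gives the optimal time constant $4(\tau+1)^2\kappa^2/(m-2\tau)$ to leading order. Negative coefficients attain this value. Once $m-2\tau$ is at least of order $(\tau+1)\kappa$, we have determined $T^*$ only up to a universal factor. It also remains open whether the linear speed-up survives gradient noise.

## A LEMMAS AND DEFINITIONS

Define

$$E(y)=y+y^{-1}-2,\qquad F(y)=\frac{E(y^n)}{E(y)}=\sum_{|j|<n}(n-|j|)\,y^j .$$

On the unit circle, $E(e^{i\psi})=-4\sin^2(\psi/2)\in[-4,0]$, and the Fejér kernel $F$ is nonnegative. For real $z\ge0$, we have $E(e^z)=2\cosh z-2$, and $F(e^z)$ is nondecreasing with $F(1)=n^2$.

The first lemma computes the total weight of the roots of a polynomial.

**Lemma 1.** *Let $h(x)=x^{n+k}H(x)$ be a real polynomial of degree $N=2n+k$ with $H(1)\ne0$. Its roots satisfy*

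$$\sum_jP(x_j)=k+2\,\frac{H'(1)}{H(1)} .$$

*Proof.* We have $P(x)=\Re\frac2{1-x}-1$ and $\sum_j\frac1{1-x_j}=\frac{h'(1)}{h(1)}=n+k+\frac{H'(1)}{H(1)}$. The sum of the weights is therefore $2(n+k)-N+2H'(1)/H(1)$. ∎

The second lemma will locate the eigenvalues of the method (4).

**Lemma 2.** *Let $0<n^2\nu<4$ and $0\le c\le4-n^2\nu$. Then*

$$Y(y)=\frac{E(y^n)+c\,E(y)/(E(y)+\nu)}{y^n-y^{-n}}$$

*has nonnegative real part for $|y|>1$.*

*Proof.* Since $\sin\frac\pi{2n}\ge\frac1n$, we can write $\nu=4\sin^2(\psi_0/2)$ with $0<\psi_0<\pi/n$. The rational function $Y$ is finite at $0$ and $\infty$. Its poles are simple and lie among the distinct points $e^{\pm i\psi_0}$ and $e^{i\pi j/n}$, $0\le j<2n$. Elsewhere on the unit circle, $Y$ is purely imaginary. We compute the residues of $z\mapsto Y(e^z)$.

At $z=\pm i\psi_0$, the residue is $c\nu/(4\sin\psi_0\sin n\psi_0)\ge0$.

At $z=i\pi j/n$, put $s_j=4\sin^2\frac{\pi j}{2n}$ and $b_j=s_j/(s_j-\nu)$. The residue is $cb_j/(2n)$ for even $j$ and $(4-cb_j)/(2n)$ for odd $j$. We have $b_0=0$. For $j\ge1$ we have $s_j\ge4/n^2$, so $0<b_j\le4/(4-n^2\nu)$. These residues are thus nonnegative too.

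Call the poles $y_l$ and the residues $a_l$. The function $Y(y)-\sum_l\frac{a_l}2\frac{y+y_l}{y-y_l}$ has no pole on the Riemann sphere, so it is constant. Its values on the unit circle show that the constant has zero real part. Finally,

$$\Re\,\frac{y+y_l}{y-y_l}=\frac{|y|^2-1}{|y-y_l|^2}>0\qquad\text{for }|y|>1.\qquad∎$$

## B PROOFS OF THE THEOREMS AND PROPOSITIONS

### B.1 Proof of Prop. 1

A singular value decomposition splits (1) into scalar games $A=\sigma$ and preserves $\Delta_t$. For such a game, put $R_i(w)=1-\sum_j\beta_{i,j}w^j$ and

$$M(w)=\begin{pmatrix}(1-w)R_1(w)&\eta_1\sigma w^{1+\tau_1}\\-\eta_2\sigma w^{\tau_2}&(1-w)R_2(w)\end{pmatrix}.$$

Then $\det M(w)=w^Np_\alpha(1/w)$.

Stacking past iterates turns (1) into a linear map. A number $x\ne0$ is an eigenvalue of this map exactly when the recursion has a nonzero solution $x^t(u,v)$. This means $M(1/x)(u,v)^\top=0$. Hence the rate is at most the largest modulus of a root of $p_\alpha$.

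Conversely, let $\rho$ be the rate. For a start at rest, the series $\Theta(w)=\sum_{t\ge1}(\theta_t-\theta_{t-1})w^t$ and $\Phi(w)=\sum_{t\ge1}(\varphi_t-\varphi_{t-1})w^t$ converge for $|w|<1/\rho$. Summing (1) gives

$$M(w)\,(\Theta(w),\Phi(w))^\top=\sigma w\,(-\eta_1\varphi_0,\ \eta_2\theta_0)^\top .$$

For $w\ne0$, the right-hand sides span $\mathbb C^2$ as the starting point varies. So $M(w)$ is invertible for $0<|w|<1/\rho$, and $p_\alpha$ has no root with $|x|>\rho$. ∎

### B.2 Proof of Thm. 1

The function $H(x)=p_\alpha(x)/x^{n+k}$ has $H(1)=\alpha$ and $H'(1)=0$. Lemma 1 gives (3).

If a method has at most $2\tau$ terms, pad it with zeros so that $m=2\tau$. The weights then sum to zero, so some root has $|x_j|\ge1$, and the rate is at least $1$. A linear recurrent sequence that tends to zero does so geometrically. Convergence from all starting points would therefore give a rate below $1$. ∎

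### B.3 Proof of Thm. 2

Fix a method whose worst-case rate is $\rho_0<1$, and take any $\rho=e^{-r}\in(\rho_0,1)$. It suffices to prove both bounds for $1/\sinh r$ and then let $\rho\downarrow\rho_0$.

Let $a=\eta_1\eta_2$. For every $\alpha$ between $a$ and $\kappa^2a$, all roots of $p_\alpha$ lie in $|x|<\rho$. In particular $a=p_a(1)>0$. Put

$$\delta=\frac4{\kappa^2-1},\qquad U(x)=\frac\delta a\,\frac{p_a(x)}{x^{n+k}} .$$

For $c\in[0,4]$, we have $U+c=\frac\delta a\,p_\alpha/x^{n+k}$ with $\alpha=a+ac/\delta\in[a,\kappa^2a]$. Hence

$$U(x)\notin[-4,0]\ \text{ for }|x|\ge\rho,\qquad U(1)=\delta,\qquad U'(1)=0.\tag{6}$$

For $\nu\ge0$, define

$$H_\nu(x)=U(x)-F(x/\rho)\big(E(x/\rho)+\nu\big),\qquad h_\nu(x)=x^{n+k}H_\nu(x).$$

Each $h_\nu$ is a real polynomial of degree at most $N$.

**Step 1: the roots of $h_0$ lie in $|x|<\rho$.** For $\lambda\in[0,1]$, consider the polynomial $x^{n+k}\big(U(x)-\lambda E((x/\rho)^n)\big)$. On $|x|=\rho$, the subtracted term lies in $[-4,0]$, so by (6) the polynomial has no root there. At $\lambda=0$ it has $N$ roots inside the circle. By the argument principle, the same holds for all $\lambda$. Its coefficient of $x^N$ therefore never vanishes, and so stays positive. At $\lambda=1$, the polynomial is $h_0$.

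The exponents of $F$ are at most $n-1$. So all the $h_\nu$ have degree $N$ and the same positive leading coefficient.

**Step 2: roots on the circle are close to $\rho$.** Suppose $h_\nu(\rho e^{i\psi})=0$. Then

$$U(\rho e^{i\psi})=E(e^{in\psi})+\nu F(e^{i\psi})=F(e^{i\psi})\big(\nu-4\sin^2(\psi/2)\big).$$

The middle expression is real and at least $-4$. By (6), it must be positive. Since $F\ge0$ on the unit circle,

$$4\sin^2(\psi/2)<\nu.\tag{7}$$

**Step 3: choice of $\nu$.** Put $f=F(e^r)\ge n^2$ and $D_\nu=2\cosh r-2+\nu$. Since $F(e^z)$ is nondecreasing for $z\ge0$,

$$H_\nu(1)=\delta-fD_\nu,\qquad H_\nu'(1)\le-2f\sinh r.\tag{8}$$

Step 1 gives $H_0(1)>0$. Let $\bar\nu>0$ solve $H_{\bar\nu}(1)=0$. Then $\bar\nu<\delta<4$. The polynomial $h_{\bar\nu}$ vanishes at $1$, has negative derivative there, and tends to $+\infty$. So it has at least two roots in $[1,\infty)$.

Order the roots of $h_\nu$ so that $|x_1|\ge|x_2|\ge\cdots$. The modulus $|x_2|$ is continuous in $\nu$. It is below $\rho$ at $\nu=0$ and at least $1$ at $\bar\nu$. Fix $\nu\in(0,\bar\nu)$ with $|x_2|=\rho$, and write $D=D_\nu$. Note that $0<fD<\delta$.

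**Step 4: either $|x_1|=\rho$ or $x_1\in(\rho,1)$.** Suppose $|x_1|>\rho$. Then $x_1$ is the only root outside the closed disk of radius $\rho$, so it is real and simple.

By (7) and $\bar\nu<4$, the point $-\rho$ is not a root for any parameter in $[0,\bar\nu]$. Thus $h_\nu(-\rho)$ has the sign $(-1)^N$ of $h_0(-\rho)$. It follows that $h_\nu$ has an even number of roots in $(-\infty,-\rho)$, hence none. Likewise $h_\nu(1)>0$, so there is no root in $[1,\infty)$. Therefore $x_1\in(\rho,1)$.

**Step 5: the first bound.** All roots of $h_\nu$ lie in the open unit disk, so all have positive weight. By (7), a root $\rho e^{i\psi}$ has weight

$$P(\rho e^{i\psi})=\frac{2\sinh r}{2\cosh r-2+4\sin^2(\psi/2)}\ge\frac{2\sinh r}D .$$

A root in $(\rho,1)$ has weight at least $P(\rho)\ge2\sinh r/D$. So $P(x_1)+P(x_2)\ge4\sinh r/D$. Lemma 1 and (8) give

$$k=\sum_jP(x_j)-2\frac{H_\nu'(1)}{H_\nu(1)}\ \ge\ 4f\sinh r\Big(\frac1{fD}+\frac1{\delta-fD}\Big)\ \ge\ \frac{16f\sinh r}\delta .$$

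The last step uses $\frac1u+\frac1v\ge\frac4{u+v}$ for $u,v>0$. Since $f\ge n^2$, we obtain $k\ge4n^2(\kappa^2-1)\sinh r$.

**Step 6: the second bound.** The function $E$ maps the unit disk conformally onto the complement of $[-4,0]$ in the Riemann sphere. By (6), $U(\rho/\zeta)=E(\omega(\zeta))$ for a holomorphic self-map $\omega$ of the disk. Since $U$ has a pole of order $n$ at infinity, $\omega$ vanishes to order $n$ at $0$. By the Schwarz lemma, $\chi(\zeta)=\omega(\zeta)/\zeta^n$ satisfies $|\chi|\le1$.

Define $q>0$ by $4\sinh^2q=\delta$. Then (6) gives $\omega(\rho)=e^{-2q}$ and $\omega'(\rho)=0$. Hence $\chi(\rho)=e^{nr-2q}$ and $\chi'(\rho)=-n\chi(\rho)/\rho$. The Schwarz–Pick inequality $(1-\rho^2)|\chi'(\rho)|\le1-|\chi(\rho)|^2$ becomes

$$n\sinh r\le\sinh(2q-nr).$$

We also have $n\sinh r\le\sinh(nr)$, and one of $nr$ and $2q-nr$ is at most $q$. Thus $n\sinh r\le\sinh q=(\kappa^2-1)^{-1/2}$. ∎

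### B.4 Proof of Prop. 2

Let $\rho_0<1$ be the rate corresponding to $T_0$. For $\sigma\in[1,\kappa]$, let $K_\sigma$ be the set of pairs $(B,a)$, with $B$ real and monic of degree $m$ and $a\in\mathbb R$, such that all roots of $p_{a\sigma^2}$ lie in $|x|\le\rho_0$.

This set is closed. It is also bounded, because the coefficients of $p_{a\sigma^2}$ are bounded and determine $a=p_{a\sigma^2}(1)/\sigma^2$ and $B$ linearly. Since $T_0<T^*$, the compact sets $K_\sigma$ have empty intersection, so finitely many of them already do. Put the corresponding values of $\sigma$, together with $1$ and $\kappa$, on the diagonal of $A$. ∎

### B.5 Proof of Thm. 3 and Cor. 1

**Step 1: estimates on $W$.** Dividing out the denominator gives

$$W(y)=F(y)+\frac n{2k}\Big(\sum_{j=-n}^{n-1}y^j\Big)\Big(\sum_{j=0}^{k-1}y^{-j}\Big).$$

So the exponents of $W$ run from $1-n-k$ to $n-1$, all with positive coefficients. The top coefficient is $1+\frac n{2k}$. The function $g(z)=W(e^z)/(2n^2)$ is therefore positive and convex on $\mathbb R$. Expanding

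$$2n^2g(z)=\frac{2\cosh nz-2+\frac nk\sinh(nz)\,(1-e^{-kz})}{2\cosh z-2}$$

at $z=0$ gives

$$g(0)=1,\qquad g'(0)=-\frac k4,\qquad g''(0)=\frac{n^2}4+\frac{k^2-1}6 .$$

Let $s=\sinh r=k/(4n^2\kappa^2+k^2)$. Then $r\le s$, $ks<1$ and $ns\le1/(4\kappa)\le\frac18$. For $0\le z\le r$, positivity of the coefficients gives

$$g''(z)\le e^{nr}g''(0)\le\tfrac32g''(0)\le\tfrac14(2n^2+k^2).$$

Consequently, on this interval,

$$\frac k4\ \ge\ -g'(z)\ \ge\ \frac k4-\frac s4(2n^2+k^2)=sn^2\big(\kappa^2-\tfrac12\big)>0 .$$

In particular, $\frac34\le g(r)\le1$.

**Step 2: the method is well defined.** Write $D=2\cosh r-2+\nu$. Then

$$G(1)=2n^2Dg(r),\qquad G'(1)=2n^2\big(2s\,g(r)+Dg'(r)\big).$$

The equation $G'(1)=0$ has the unique solution $D=2s\,g(r)/(-g'(r))$. By Step 1,

$$\frac{6s}k\le D\le\frac4{n^2(2\kappa^2-1)} .$$

Since $6s/k>s^2\ge2\cosh r-2$, we have $0<\nu<D$. Moreover $0<G(1)\le2n^2D$, so

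$$(\kappa^2-1)G(1)+n^2\nu\le n^2D(2\kappa^2-1)\le4.\tag{9}$$

The expression $x^{n+k}(G(x)-G(1))$ is a real polynomial of degree $N$ with leading coefficient $\ell$. It vanishes to order at least two at $1$. So $B$ in (4) is real and monic of degree $m$.

These estimates also give $\rho\to1$, $\nu\to0$ and $G(1)\to0$ as $\kappa\to\infty$, which proves the limit stated in §4.2.

**Step 3: location of the roots.** Let $\sigma\in[1,\kappa]$ and $\alpha=\eta_1\eta_2\sigma^2$. By (4),

$$\ell\,p_\alpha(x)=x^{n+k}\big(G(x)+c\big),\qquad c=(\sigma^2-1)G(1).$$

By (9), the pair $(\nu,c)$ satisfies the hypotheses of Lemma 2. With $y=x/\rho$,

$$G(x)+c=\frac{E(y)+\nu}{E(y)}\,(y^n-y^{-n})\Big[Y(y)+\frac n{2k}(1-y^{-k})\Big].$$

For $|y|>1$, the factors before the bracket are finite and nonzero. The bracket has positive real part, by Lemma 2 and because $|y^{-k}|<1$. So $p_\alpha$ has no root with $|x|>\rho$. Prop. 1 gives $T\le1/s$, which is Thm. 3.

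**Step 4: the corollary.** The first pair of inequalities follows directly from Thm. 2 and Thm. 3. For the second pair, $\kappa^2-1\ge\frac34\kappa^2$ and Thm. 2 give

$$\frac{n^2\kappa^2}k+n\kappa\le\Big(\frac13+\frac2{\sqrt3}\Big)T^*\le\frac32T^* .$$

If $k\le2n\kappa$, Thm. 3 gives $T^*\le4n^2\kappa^2/k+2n\kappa$. Otherwise, we apply it with $\lceil2n\kappa\rceil\le k$ in place of $k$ and obtain $T^*\le4n\kappa+1\le\frac92n\kappa$. ∎

### B.6 Proof of Thm. 4

Here $p_\alpha(x)=(x-1)^2(x-\beta_1)(x-\beta_2)+\alpha x^3$. Call it *stable* if its roots lie in the open unit disk. Stability forces $\alpha=p_\alpha(1)>0$. Substituting $x=\frac{1+\xi}{1-\xi}$ and multiplying by $(1-\xi)^4$ gives

$$4\xi^2\prod_{i=1,2}\big((1-\beta_i)+(1+\beta_i)\xi\big)+\alpha(1+2\xi-2\xi^3-\xi^4).$$

Stability means that this polynomial has degree four and all its roots have negative real part. Its coefficients then share one sign, so $(1-\beta_1)(1-\beta_2)>0$. Put

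$$u_i=\frac{1+\beta_i}{1-\beta_i},\qquad S=u_1+u_2,\qquad\Pi=u_1u_2,\qquad\gamma=\frac\alpha{4(1-\beta_1)(1-\beta_2)} .$$

The polynomial is proportional to

$$(\Pi-\gamma)\xi^4+(S-2\gamma)\xi^3+\xi^2+2\gamma\xi+\gamma .$$

By the Routh–Hurwitz criterion, stability is equivalent to

$$0<\gamma<\min\{\Pi,S/2\},\qquad(S-2\gamma)(2-S+2\gamma)>4\gamma(\Pi-\gamma).\tag{10}$$

Setting $\xi=\sqrt\gamma\,\zeta$ and dividing by $\gamma$ gives $\zeta^2+1+\sqrt\gamma\,(S\zeta^3+2\zeta)+O(\gamma)$ for bounded $\zeta$. By the implicit function theorem, there are roots $\zeta=\pm i-\sqrt\gamma\,(2-S)/2+O(\gamma)$. The corresponding roots of $p_\alpha$ satisfy

$$\log(1/|x|)=\gamma(2-S)+O(\gamma^{3/2})\qquad(\gamma\to0),\tag{11}$$

uniformly for bounded $S$ and $\Pi$.

**Lower bound.** Suppose (10) holds on $[\gamma_0,\kappa^2\gamma_0]$. The right endpoint gives $\kappa^2\gamma_0<\min\{\Pi,S/2\}$. The left endpoint gives $S<2+2\gamma_0<2+S/\kappa^2$. Hence $0<S<\frac83$ and $0<\Pi\le S^2/4$, so (11) applies uniformly at $\gamma_0=O(\kappa^{-2})$. The worst-case rate $\rho$ thus satisfies

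$$\kappa^2\log(1/\rho)\le\max_{0\le S\le2}\frac{S^2(2-S)}4+O(1/\kappa)=\frac8{27}+O(1/\kappa).$$

**Upper bound.** Take $\beta_1=\beta_2=-\frac15$, so that $S=\frac43$ and $\Pi=\frac49$. The second condition in (10) reduces to $\gamma<2$, so stability holds for all $0<\gamma<\frac49$.

Fix $\bar\gamma\in(0,\frac49)$ and choose the step-sizes so that $\gamma$ ranges over $[\bar\gamma/\kappa^2,\bar\gamma]$. Let $\varepsilon>0$ be small. On $[\varepsilon,\bar\gamma]$, the roots stay away from the unit circle by compactness. On $(0,\varepsilon]$, two roots are near $-\frac15$ and the other two obey (11). Hence

$$\liminf_{\kappa\to\infty}\kappa^2\log(1/\rho)\ge\tfrac23\bar\gamma\,\big(1-O(\sqrt\varepsilon)\big).$$

Letting $\varepsilon\to0$ and $\bar\gamma\to\frac49$ gives $\frac8{27}$. The value $\bar\gamma=\frac49$ corresponds to $\eta_1\eta_2\kappa^2=\frac{64}{25}$. ∎

### B.7 Proof of Prop. 3

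As in §B.1, the nonzero eigenvalues of (5) are the roots of

$$(x-1)^2(x-\beta)^2+\alpha x(x-\gamma_1)(x-\gamma_2),\qquad\alpha=\eta_1\eta_2\sigma^2 .$$

Let $\varepsilon=(1-\gamma_1)(1-\gamma_2)=\frac1{\kappa(\kappa+1)}$. Then $4\varepsilon\le\alpha\le\bar\alpha:=4\kappa^2\varepsilon$. Divide by $x^2$, use $\gamma_1\gamma_2=\beta$, and set $v=1+\beta-x-\beta/x$. The equation becomes

$$v^2-\alpha(v-\varepsilon)=0 .$$

Its discriminant is $\alpha(\alpha-4\varepsilon)\ge0$. So $v$ is real, and then $v\ge\varepsilon$. It follows that $v^2-\bar\alpha(v-\varepsilon)\le0$.

Since $\bar\alpha=2(1+\beta)$ and $\bar\alpha\varepsilon=(1-\beta)^2$, this last quadratic has roots $(1\pm\sqrt\beta)^2$. Therefore $x+\beta/x\in[-2\sqrt\beta,2\sqrt\beta]$, which forces $|x|=\sqrt\beta$. Hence

$$T\le\frac{2\sqrt\beta}{1-\beta}=\sqrt{\kappa^2-1}.\qquad∎$$
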